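# Recovering the Posterior from Prior-Data Fitted Networks with Non-Separable Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior-data fitted network (PFN) outputs label probabilities, but uncertainty quantification and sequential decisions need its posterior over labeling mechanisms. Under a non-separable prior, every query moves that posterior by a feature likelihood that the network never reports. We prove that the label predictive nevertheless determines the posterior over mechanisms, assuming positive densities and a tail condition. We then determine how accurate the network must be. Suppose feature likelihoods vary across tasks by a factor of at most $R$. To recover the joint posterior law of $J$ labels within total variation $\delta$, the necessary and sufficient number of correct digits is, in the worst case, of order
$$(R-1)J+R\log(1/\delta)+\log J .$$
Separable priors need only order $\log(J/\delta)$ digits. As a consequence, for fixed $R\ge2$, a network with error $\varepsilon$ determines the posterior of a single class probability only up to Wasserstein distance of order $1/\log(1/\varepsilon)$. The lower bounds hold for every procedure, however many contexts it queries and however long they are.

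## 1 Introduction

Prior-data fitted networks learn to predict a label $y$ from a query $x$ and a context $d_n=(y_i,x_i)_{i=1}^n$ by training on tasks $p$ simulated from a prior $\Pi$ (Müller et al., 2022; Nagler, 2023). They underlie TabPFN and TabICL (Hollmann et al., 2025; Qu et al., 2025). Many applications need more than this prediction. Credible intervals and Thompson sampling, for example, depend on the posterior over the *labeling mechanism* $p_{Y\mid X}$. A common way to extract it is to append simulated rows to the context and follow the predictions (Fong et al., 2023; Ng et al., 2026; Effiezal Aswadi et al., 2026).

Kobialka et al. (2026) found an obstacle to this approach. Common priors are *non-separable*: the feature law $p_X$ and the mechanism are dependent. The two predictives
$$
\pi(y\mid x,d_n)=\int p(y\mid x)\,d\Pi(p\mid d_n,x),\qquad
\bar\pi(y\mid x,d_n)=\int p(y\mid x)\,d\Pi(p\mid d_n)
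$$
then differ in general, and pretraining targets the *query-updated* predictive $\pi$. Even a perfect network reads queries and appended features as evidence. Its rollouts can drift, and it need not return the *context-updated* predictive $\bar\pi$ or the predictive needed for Bayesian optimization. This leaves a basic question: *Can the posterior be recovered from such a network at all?*

**The recovery problem.** Observing $x$ reweights the posterior by $p_X(x)$. Undoing this seems to require the feature model, which the network neither outputs nor determines. Moreover, the only way to learn about the mechanism at $x$ is to show $x$ to the network, which causes the reweighting. We treat recovery as an inverse problem and study its uniqueness and stability.

**Our contributions.**

- We prove that $\pi$ determines the prior and the posteriors of the labeling mechanism, and we characterize when two priors have the same $\pi$ (Theorem 1).
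- We determine the number of correct digits that recovery requires, up to absolute constants, simultaneously in the number of labels, the target error and the spread of the feature likelihood (Theorem 2).
- We deduce that posterior means are recoverable at a polynomial rate in the network's error, while the posterior distribution of a class probability is recoverable only at a logarithmic rate (Corollary 1). Both rates are polynomial under separability.

## 2 Properties of the recovery problem

**Model and notation.** Features lie in a standard Borel space $\mathcal X$ with a $\sigma$-finite reference measure $\lambda$, and labels lie in a finite set $\mathcal Y$. A task consists of a feature density $p_X$ and a mechanism $f=p_{Y\mid X}$. Both are strictly positive and jointly measurable in the task and their arguments. Given $p\sim\Pi$, rows are iid from $p$. We write $\Pi_{Y\mid X}$ for the law of $f$.

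Primes denote the same objects under a second prior $\Pi'$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

The posterior law of the labels at chosen points $v_1,\dots,v_J$, repeats allowed, is
$$
\bar\pi_J(y_{1:J}\mid v_{1:J},d_n)=\int\prod_{j=1}^J f(y_j\mid v_j)\,d\Pi(p\mid d_n).
$$
Thus $\bar\pi_1=\bar\pi$, and $\bar\pi_J$ encodes the posterior moments of $f$ up to order $J$. We compare predictors by
$$
\varrho(\pi,\pi')=\sup_{n,\,d_n,\,x,\,y}\Bigl|\log\frac{\pi(y\mid x,d_n)}{\pi'(y\mid x,d_n)}\Bigr|,
$$
and call a network $q$ *$\varepsilon$-accurate* if $\varrho(q,\pi)\le\varepsilon$. For separable priors, $\bar\pi_J$ is a product of $J$ values of $\pi$. Two separable priors therefore satisfy
$$
\mathrm{TV}(\bar\pi_J,\bar\pi_J')\le J\,\varrho(\pi,\pi'). \tag{1}
$$
Without separability, stability depends on how much evidence a single feature vector can carry.

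**Definition 1 (Spread).** A prior has *spread at most $R$* if there is a finite function $b$ such that almost every task satisfies $b(x)/R\le p_X(x)\le b(x)$ for all $x$.

### 2.1 Identification

Uniqueness needs no bound on the spread. We use the following tail condition.

**(L$_k$)** For almost every $x_{1:k}$ there is $t>0$ with $\mathbb E_\Pi\exp\bigl(t\prod_{i=1}^kp_X(x_i)\bigr)<\infty$.

It holds whenever the feature likelihood of $k$ rows is bounded over tasks. This covers every prior on a countable feature space and every prior over Gaussian feature laws on $\mathbb R^d$ (take $k=d+1$). It also covers additive-noise structural causal models whose noise densities are uniformly bounded.

**Theorem 1.** *Let $\Pi$ and $\Pi'$ satisfy (L$_k$) for a common $k$, and draw $p\sim\Pi$ and $p'\sim\Pi'$ independently. Then $\pi=\pi'$ almost everywhere at every context size if and only if*
$$
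(p_Xp_X',\,f)\ \overset{d}{=}\ (p_Xp_X',\,f'), \tag{2}
$$
*where functions that agree almost everywhere are identified. In this case $\Pi_{Y\mid X}=\Pi'_{Y\mid X}$. Moreover, for every $n$ and almost every $d_n$, the mechanism has the same law under $\Pi(\cdot\mid d_n)$ and $\Pi'(\cdot\mid d_n)$.*

The proof is in Appendix A.2. To see the idea, take binary labels and a discrete feature value $v$, and put $\theta=f(1\mid v)$ and $\phi=p_X(v)$. Inputs with $j$ copies of $v$ reveal $\mathbb E[\theta\phi^j]/\mathbb E[\phi^j]$ for $j\ge1$. We want the value at $j=0$, but know neither numerator nor denominator. If a second prior gives the same ratios, cross-multiplication yields
$$
\mathbb E\bigl[(\theta-\theta')(\phi\phi')^j\bigr]=0\qquad(j\ge1).
$$
Both mechanisms now carry the same random weight. Approximating the constant $1$ by polynomials in $\phi\phi'$ without constant term gives $\mathbb E\theta=\mathbb E\theta'$.

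The feature prior is not identified in general, since under separability it has no effect on $\pi$. Positivity cannot simply be dropped either: under a prior on two tasks with disjoint feature supports, the weights of the tasks never affect $\pi$.

### 2.2 Required accuracy

Let $\varepsilon^*(J,R,\delta)$ be the infimum of $\varrho(\pi,\pi')$ over all pairs of priors with spread at most $R$, on any common feature and label space, such that
$$
\mathrm{TV}\bigl(\bar\pi_J(\cdot\mid v_{1:J},d_n),\,\bar\pi'_J(\cdot\mid v_{1:J},d_n)\bigr)\ge\delta\quad\text{for some }v_{1:J},\,d_n .
$$
This is the accuracy threshold for recovery. If $\varepsilon<\varepsilon^*/2$, every prior of spread at most $R$ that fits an $\varepsilon$-accurate network within $\varepsilon$ gives $\bar\pi_J$ within $\delta$. If $\varepsilon>\varepsilon^*$, some predictor is $\varepsilon$-accurate for both priors of such a pair. Every procedure then errs by at least $\delta/2$ on one of them.

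**Theorem 2.** *For all $J\ge1$, $R\ge1$ and $0<\delta\le1/2$,*
$$
c\,\Psi-C\ \le\ \log\frac1{\varepsilon^*(J,R,\delta)}\ \le\ C\,\Psi,
\qquad \Psi=(R-1)J+R\log\frac1\delta+\log J .
$$

For every fixed $R>1$, the tolerable error is thus exponentially small in $J$. Under separability, error $\delta/J$ suffices by (1). The theorem follows from the next two propositions (see Appendix A.5).

### 2.3 Reconstruction

The upper bound uses only finitely many inputs (proof in Appendix A.3).

**Proposition 1.** *Let $\Pi,\Pi'$ have spread at most $R$, and fix $d_n$, $v_{1:J}$ and $t\ge1$. Suppose $|\log(\pi/\pi')|\le\varepsilon$ whenever the query is one of the $v_j$ and the context extends $d_n$ by at most $CRJt$ rows with features among the $v_j$. Then*
$$
\mathrm{TV}\bigl(\bar\pi_J(\cdot\mid v_{1:J},d_n),\,\bar\pi'_J(\cdot\mid v_{1:J},d_n)\bigr)\le 2^{-t}+\varepsilon J\,e^{C(R-1)J+CRt}.
$$

This gives a reconstruction rule. Choose any law of $(\phi_v,f(\cdot\mid v))_{v\in\{v_1,\dots,v_J\}}$ with $\phi_v\in[1/R,1]$ that reproduces the network on these inputs within $\varepsilon$, using $\phi_v$ as the feature likelihood. Then report its label law.

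The unknown scale $b(v)$ cancels from Bayes' rule, and the constraints are linear in the chosen law after clearing denominators. The true posterior is feasible. The proof does not use the normalization of $p_X$, so every feasible law satisfies the bound with $2\varepsilon$ in place of $\varepsilon$.

### 2.4 Indistinguishable priors

Two priors on mechanisms *agree below order $J$* if they give the same label law at any list of fewer than $J$ points. Non-separability can hide the difference between any such pair (proof in Appendix A.4).

**Proposition 2.** *Let $\Lambda_0,\Lambda_1$ be priors on mechanisms on a finite set $V$ that agree below order $J$. Let $R>1$ and $0<\delta\le0.9$. There are priors $\Pi,\Pi'$ with spread at most $R$ on the feature space $V\cup\{o_+,o_-\}$ such that, on $V$,*
$$
\Pi_{Y\mid X}-\Pi'_{Y\mid X}=\delta'(\Lambda_0-\Lambda_1)\quad\text{for some }\delta'\ge\delta,
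$$
*and*
$$
\varrho(\pi,\pi')\le C\exp\bigl(-c(R-1)J-cR\log(1/\delta)\bigr).
$$

The basic construction has four feature laws, indexed by $s\in\{-3,-1,1,3\}$. The sign of $s$ selects the distribution of the mechanism, and the two priors differ only in the weights of the outer types $s=\pm3$.

With fewer than $J$ rows in $V$, the label law does not depend on the sign. With at least $J$ such rows, the outer types are suppressed by a factor $R^{-J}$ whenever the features leave the sign in doubt. Their weights therefore hardly affect any prediction. No rare features are needed for this: at $R=2$, every task has $p_X(V)>0.04$.

A second construction, which does use rare features, improves the exponent from $J\log R$ to order $RJ$ for large $R$.

### 2.5 What can be recovered?

The following consequence compares a posterior mean with a posterior distribution (proof in Appendix A.5).

**Corollary 1.** *Let labels be binary and $0<\varepsilon\le1/2$. Take suprema over contexts, points $v$, and pairs of priors with spread at most $R$ and $\varrho(\pi,\pi')\le\varepsilon$.*

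1. *The largest difference between the posterior means of $f(1\mid v)$ lies between $c\,\varepsilon^{C/R}$ and $2\varepsilon^{c/R}$.*
2. *For $R\ge2$, the largest Wasserstein-1 distance between the posterior laws of $f(1\mid v)$ is of order $\min\{1,\,R/\log(1/\varepsilon)\}$.*
3. *If both priors are separable, that distance is at most $C\varepsilon^{1/3}$.*

An exact PFN thus retains its whole posterior over mechanisms. An $\varepsilon$-accurate PFN with fixed spread $R>1$ retains the joint law of about $\log(1/\varepsilon)$ labels, and in the worst case no more.

## 3 Consequences for downstream use

**Martingale posteriors.** One might hope to correct the drift of predictive resampling with better future features, longer rollouts or reweighting. Any such method is a possibly randomized function of the network, so Corollary 1 applies to it. No method that uses only the network has a guarantee polynomial in $\varepsilon$ for the posterior of a class probability, uniformly over priors of spread at most $2$. Posterior means and covariances involve only $J\le2$, and Proposition 1 gives them such a guarantee.

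**Bayesian optimization.** The predictive $\pi_{\mathrm{BO}}$ of Kobialka et al. (2026) depends only on $\Pi_{Y\mid X}$. By Theorem 1, the exact PFN determines it. Thompson sampling, however, can require very high accuracy.

Consider an incumbent with success probability $1/2$ and $N$ candidates with success probabilities in $\{1/4,3/4\}$. Approximating the OR of $N$ bits within $1/3$ requires polynomial degree at least $c\sqrt N$ (Nisan & Szegedy, 1994). By linear programming duality (see Bogdanov et al., 2016), there are two mechanism priors that agree below this order, under which the probability that the incumbent is best differs by at least $2/3$. Proposition 2 turns them into priors of spread at most $2$ with
$$\varrho(\pi,\pi')\le Ce^{-c\sqrt N},$$
under which the probabilities that Thompson sampling first selects the incumbent differ by at least $0.6$. Under separability, $O(N\log N)$ simulated labels identify all candidates with high probability, so accuracy of order $1/(N\log N)$ suffices.

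**Amortization gap.** The excess pretraining loss of $q$ is the expected divergence $D_{\mathrm{KL}}(\pi\,\|\,q)$ (Hülskamp et al., 2026). For the pair in Proposition 2, the predictor $q=\pi$ has excess loss zero under $\Pi$ and at most $\varrho(\pi,\pi')$ under $\Pi'$, for every distribution of context sizes. For fixed $R>1$, an excess loss that is only polynomially small in $J$ therefore cannot certify the posterior law of $J$ labels.

**Separable comparators.** Kobialka et al. (2026) point out that many pretraining priors are not public, which hinders comparison with separable versions of them. By Theorem 1, $\pi$ already determines the target of the separable prior $\Pi_X\otimes\Pi_{Y\mid X}$. The label law of $J$ rows under that prior is $\bar\pi_J$ at the empty context. Theorem 2 therefore also gives the accuracy that such a black-box comparison requires.

## 4 Discussion

Under the conditions of Theorem 1, non-separability loses no information about the labeling mechanism. It can, however, store that information in exponentially small changes of the predictions. This favors training for the posterior quantities that will be needed. For example, pretraining could include flagged rows whose features are drawn independently of the task. Such features carry no evidence, so autoregressive prediction on flagged rows gives $\bar\pi_J$ with the stability in (1).

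**Limitations.** The lower bounds use constructed priors, and we do not show that the priors of deployed models are this ill-conditioned. The constants are not optimized. Proposition 1 assumes accuracy on contexts with repeated features, which pretraining on continuous features does not directly enforce. We do not claim that reconstruction is computationally efficient for large $J$. Whether Theorem 1 holds without a tail condition remains open.

## A Further theoretical results and proofs

### A.1 Label laws given all features

For a list of features $x_{1:N}$, put
$$
m(x_{1:N})=\mathbb E_\Pi\prod_{i=1}^Np_X(x_i),\qquad
K(y_{1:N}\mid x_{1:N})=\frac{\mathbb E_\Pi\prod_{i=1}^Np_X(x_i)f(y_i\mid x_i)}{m(x_{1:N})}.
$$
The density $m$ is positive, and it is finite almost everywhere. Under bounded spread it is finite everywhere. The following is a quantitative form of the lemma of Brook (1964).

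**Lemma A.1.** *Fix $x_{1:N}$. Let $\varepsilon$ be the maximum of $|\log(\pi/\pi')|$ over all labelings and all choices of one row as the query, with the other rows as context. Then*
$$
\mathrm{TV}(K,K')\le2N\varepsilon,\qquad \varepsilon\le2\max_{y_{1:N}}|\log(K/K')| .
$$

*Proof.* The prediction for row $i$ given the others is $K(y_{1:N})/\sum_{\tilde y_i}K(\tilde y_i,y_{-i})$. This gives the second inequality.

It also shows that, for two labelings differing in one row, the ratio of their $K$-probabilities is a ratio of two values of $\pi$. Changing one label therefore changes $\log(K/K')$ by at most $2\varepsilon$. Some labeling has $K\le K'$, so $K'\ge e^{-2N\varepsilon}K$ for all labelings. Hence $\mathrm{TV}(K,K')\le1-e^{-2N\varepsilon}\le2N\varepsilon$. ∎

### A.2 Proof of Theorem 1

We use three standard facts.

- A law on $[0,\infty)$ whose moments $\mu_n$ satisfy $\sum_n\mu_n^{-1/(2n)}=\infty$ is the only law on $[0,\infty)$ with these moments (Carleman's criterion; Schmüdgen, 2017).
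- The law of a random finite measure $\Xi$ is determined by the laws of $\Xi(g)=\int g\,d\Xi$ for bounded measurable $g\ge0$ (Kallenberg, 2017).
- A Borel injection between standard Borel spaces has a Borel image and a Borel inverse (Kechris, 1995).

We regard functions as elements of the Polish space $L^0$, with convergence in measure under a probability measure equivalent to $\lambda$. Put $u=p_Xp'_X$. Independence of $p$ and $p'$ gives
$$
\mathbb E\prod_{i=1}^Nu(x_i)f(y_i\mid x_i)=m\,m'K,\qquad
\mathbb E\prod_{i=1}^Nu(x_i)f'(y_i\mid x_i)=m\,m'K'. \tag{3}
$$

**Equal predictives imply (2).** By Lemma A.1, $K=K'$ almost everywhere for every $N$. For $z=x_{1:k}$, define
$$
b(z)=\sup_{n\ge1}\frac1n\Bigl\|\prod_{i=1}^kp_X(x_i)\Bigr\|_{L^n(\Pi)},
$$
and define $b'$ likewise. Both are positive and measurable. They are finite almost everywhere by (L$_k$) and the inequality $\ell^n\le n!\,t^{-n}e^{t\ell}$ for $\ell\ge0$.

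Fix a probability measure $\mu$ equivalent to $\lambda^k$. Define a measure on $\mathcal X^k\times\mathcal Y^k$ by
$$
\Xi_{u,f}(dz,y_{1:k})=\frac{\prod_{i=1}^ku(x_i)f(y_i\mid x_i)}{b(z)b'(z)}\,\mu(dz).
$$
Let $0\le g\le1$ be measurable. By Tonelli's theorem and (3) with $N=nk$, the variables $\Xi_{u,f}(g)$ and $\Xi_{u,f'}(g)$ have the same $n$th moment for every $n\ge1$. Minkowski's integral inequality and independence give
$$
\|\Xi_{u,f}(g)\|_{L^n}\le\int\frac{\|\prod_ip_X(x_i)\|_{L^n}\,\|\prod_ip'_X(x_i)\|_{L^n}}{b(z)b'(z)}\,\mu(dz)\le n^2 .
$$
Carleman's criterion applies, so the two variables have the same law. Hence $\Xi_{u,f}$ and $\Xi_{u,f'}$ are almost surely finite and have the same law.

The map $(u,f)\mapsto\Xi_{u,f}$ is Borel on the Borel set where $u>0$ and the total mass is finite. It is also injective. The feature marginal of $\Xi_{u,f}$ determines $u^{\otimes k}$, and hence the positive function $u$. The conditional label law then determines $f$. Applying the Borel inverse proves (2).

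**Consequences of (2).** Let $G\ge0$ be a bounded Borel function of the mechanism. For measurable $E\subseteq\mathcal X^n$, apply (2) to the Borel functional
$$
(u,f)\mapsto G(f)\int_E\prod_{i=1}^nu(x_i)f(y_i\mid x_i)\,d\lambda^n .
$$
Since $E$ is arbitrary, for almost every $d_n$ we obtain
$$
m\,m'K\;\mathbb E_\Pi[G(f)\mid d_n]=m\,m'K'\;\mathbb E_{\Pi'}[G(f')\mid d_n].
$$
Taking $G=1$ gives $K=K'$, and thus $\pi=\pi'$. Letting $G$ range over a countable determining class then gives equality of the posteriors. The identity $\Pi_{Y\mid X}=\Pi'_{Y\mid X}$ is the second marginal of (2). ∎

### A.3 Proof of Proposition 1

Write $\|P\|_1$ for the sum of the absolute coefficients of a polynomial. This norm is submultiplicative. The recursion $T_{D+1}(x)=2xT_D(x)-T_{D-1}(x)$ for Chebyshev polynomials gives
$$
\|T_D(1-2u)\|_1\le7^D. \tag{4}
$$

**Lemma A.2.** *Let $R\ge1+1/J$ and $t\ge1$. There is a polynomial $P(u_1,\dots,u_J)$, divisible by $u_1\cdots u_J$, such that*
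$$
|1-P|\le2^{-t}\ \text{ on }[R^{-2},1]^J,\qquad \deg P\le CRJt,\qquad \|P\|_1\le e^{C(R-1)J+CRt}.
$$

*Proof.* We first choose $a\in(0,1]$ and a polynomial $S$ with $e^{-4}\le S\le1$ on $[R^{-2},1]$, such that $S^a$ is a polynomial divisible by $u$.

If $R\le2$, let $1/a=\lceil1/(R-1)\rceil$ and $S(u)=u^{1/a}$. Then $1/a\le J$, $a\le R-1$ and $(\log R)/a\le2$.

If $R>2$, let $a=1$, $D=\lceil2R\rceil$ and
$$
S(u)=1-\frac{1-T_D(1-2u)}{2D^2u}.
$$
This is a polynomial because $T_D(1)=1$, and $S(0)=0$ because $T_D'(1)=D^2$. On $[R^{-2},1]$ we have $3/4\le S\le1$. By (4), $\|S\|_1\le7^D$.

For an integer $k$, define
$$
P(u)=\sum_{l_1+\dots+l_J\le k}\ \prod_{j=1}^J\binom{a+l_j-1}{l_j}S(u_j)^a\,\bigl(1-S(u_j)\bigr)^{l_j}.
$$
On $[R^{-2},1]^J$ this equals $\Pr(N_1+\dots+N_J\le k)$, where the $N_j$ are independent negative binomial variables with shape $a$ and success probability $S(u_j)$. For $z=1+e^{-4}/2$,
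$$
\mathbb E z^{N_j}=\Bigl(\frac{S(u_j)}{1-(1-S(u_j))z}\Bigr)^a\le2^a .
$$
Markov's inequality gives $0\le1-P\le2^{aJ}z^{-k}$. This is at most $2^{-t}$ for some $k\le C(aJ+t)$.

The degree of $P$ is at most $J+k/a\le CJt$ in the first case and $(J+k)D\le CR(J+t)$ in the second. Since $\sum_l\binom{a+l-1}{l}2^{-l}=2^a$,
$$
\|P\|_1\le\|S^a\|_1^J\,(2+2\|S\|_1)^k\,2^{aJ}.
$$
This is at most $e^{C(aJ+t)}$ in the first case, where $a\le R-1$. It is at most $e^{CR(J+t)}$ in the second, where $R\le2(R-1)$. ∎

*Proof of Proposition 1.* Replacing the priors by their posteriors given $d_n$ preserves the spread, so assume $n=0$. Replacing $R$ by $\max\{R,1+1/J\}$ changes only the constants, so Lemma A.2 applies.

Draw $p,p'$ independently. With $b,b'$ from Definition 1, put
$$
u_j=\frac{p_X(v_j)\,p_X'(v_j)}{b(v_j)\,b'(v_j)}\in[R^{-2},1].
$$
Fix $E\subseteq\mathcal Y^J$ and let $g(f)=\sum_{y\in E}\prod_jf(y_j\mid v_j)\in[0,1]$.

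For integers $n_1,\dots,n_J\ge1$ with sum $N\le\deg P$, consider the list containing $n_j$ copies of $v_j$. Regard $E$ as an event for the labels of the first copy in each group. By independence and Lemma A.1,
$$
\Bigl|\mathbb E\Bigl[(g(f)-g(f'))\prod_ju_j^{n_j}\Bigr]\Bigr|
=|K(E)-K'(E)|\;\mathbb E\prod_ju_j^{n_j}\le2N\varepsilon .
$$
Every monomial of $P$ has this form. Writing $1=(1-P)+P$ gives
$$
|\mathbb Eg(f)-\mathbb Eg(f')|\le2^{-t}+2\varepsilon\,\deg P\,\|P\|_1 .
$$
Take the supremum over $E$, insert the bounds of Lemma A.2, and absorb the factor $2CRt$ into the exponential. ∎

### A.4 Proof of Proposition 2

Throughout, $w=1/100$.

#### A.4.1 Common part of the constructions

Each task has a type $s\in\{3,1,-1,-3\}$. Given its type and feature law, its mechanism on $V$ is drawn from $(1-w)\Lambda_0+w\Lambda_1$ if $s>0$, and from $w\Lambda_0+(1-w)\Lambda_1$ if $s<0$. Labels at $o_\pm$ are uniform.

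Consider a list of features with $j$ rows in $V$ and $l_\pm$ rows at $o_\pm$, and put $l=l_++l_-$. Let $h$ be the probability of $s>0$ given these features. Let $L_0,L_1$ be the probabilities of the labels in $V$ under $\Lambda_0,\Lambda_1$. Then
$$
K=|\mathcal Y|^{-l}\bigl(\tilde hL_0+(1-\tilde h)L_1\bigr),\qquad\tilde h=w+(1-2w)h\in[w,1-w].
$$
If $j<J$, then $L_0=L_1$ and $K=K'$. In every case, $|\log(K/K')|\le|h-h'|/w$.

In both constructions below, the probabilities of $s=3,1,-1,-3$ given the features are proportional to
$$
\eta\,r\,z^3,\qquad wz,\qquad wz^{-1},\qquad\eta\,(1-r)\,z^{-3}. \tag{5}
$$
Here $\eta\in(0,1]$ and $z>0$ are the same under both priors, and $r\in[0,1]$ is replaced by $r'$ under $\Pi'$. The sum $W$ of the four weights is at least $w(z+z^{-1})$. Differentiation gives
$$
0\le\frac{\partial h}{\partial r}=\frac{\eta\bigl(\eta+w(z^2+z^{-2})\bigr)}{W^2}\le\frac\eta{w^2},
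$$
uniformly in $z$. Lemma A.1 therefore yields
$$
\varrho(\pi,\pi')\le2w^{-3}\sup_{j\ge J,\ l_\pm\ge0}\eta\,|r-r'|. \tag{6}
$$
For the empty list we will have $\eta=z=1$ and $r-r'\ge1.05\,\delta$. The mechanism priors then differ by $\delta'(\Lambda_0-\Lambda_1)$, where
$$
\delta'=\frac{1-2w}{1+2w}(r-r')\ge\delta .
$$

#### A.4.2 First construction

Let $\beta=R^{1/6}$. A task of type $s$ has $p_X(o_\pm)=\alpha\beta^{\pm s}$, and its remaining mass is uniform on $V$. By the intermediate value theorem, we can choose $\alpha\in\bigl(0,1/(\beta^3+\beta^{-3})\bigr)$ with
$$
1-\alpha(\beta+\beta^{-1})=R\,\bigl(1-\alpha(\beta^3+\beta^{-3})\bigr).
$$
The spread is then at most $R$.

Give the types prior weights proportional to $(r,w,w,1-r)$, with $r=1$ under $\Pi$ and $r'=1-1.05\,\delta$ under $\Pi'$. Bayes' rule gives (5) with $z=\beta^{l_+-l_-}$ and $\eta=R^{-j}$. By (6),
$$
\varrho(\pi,\pi')\le C\delta R^{-J}.
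$$
For $R\le2$ we have $\log R\ge(R-1)/2$ and $1\ge R/2$, which proves the proposition in this range.

#### A.4.3 Matching ratios of moments

For $R\ge2$, we use the fact that predictions reveal only ratios of moments of the feature likelihood.

**Lemma A.3.** *There is an absolute constant $c_0>0$ with the following property. Let $R\ge2$, $J\ge1$, $0<\delta\le0.9$ and $M=c_0R(J+\log(1/\delta))$. There are finite positive measures $A,B,A',B'$ on $[1,R]$ such that the ratios*
$$
r_j=\frac{\int\phi^j\,dA}{\int\phi^j\,d(A+B)},\qquad r'_j=\frac{\int\phi^j\,dA'}{\int\phi^j\,d(A'+B')}
$$
*satisfy*
$$
r_0-r_0'\ge1.05\,\delta,\qquad r_j=r_j'\ \ (J\le j\le M),\qquad|r_j-r_j'|\le w^{-3}2^{-j}\ \ (j\ge0).
$$

*Proof.* Let $\Gamma$ be a large absolute constant and $c_0=1/(6\sqrt\Gamma)$. Write $[u]$ for the unit mass at $u$, $\|\cdot\|$ for the total variation norm of a signed measure, and $*$ for multiplicative convolution.

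*Step 1: a signed measure with vanishing moments.* Let $I=[1,R^2/2]$, which has length at least $R^2/4$. Let $\mathcal P$ be the span of $1$ and the monomials $u^j$ with $J\le j\le M$. Take $P\in\mathcal P$ with $|P|\le1$ on $I$.

By Bernstein's ellipse inequality, a polynomial of degree at most $M$ that is bounded by $1$ on $[-1,1]$ is bounded at $\zeta\in\mathbb C$ by
$$
\exp\Bigl(M\operatorname{arcosh}\frac{|\zeta-1|+|\zeta+1|}2\Bigr)\le\exp\bigl(M\sqrt{2|\zeta-1|}\bigr).
$$
The affine bijection from $I$ to $[-1,1]$ that fixes $1$ sends the circle $|u|=\Gamma$ into $|\zeta-1|\le16\Gamma/R^2$. On and inside this circle, therefore,
$$|P|\le\exp(6\sqrt\Gamma M/R)=e^J/\delta .$$
The maximum principle for the polynomial $(P(u)-P(0))/u^J$ gives
$$
\delta\,|P(1)-P(0)|\le2(e/\Gamma)^J\le6/\Gamma .
$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $I$ with $\|\nu\|\le6/\Gamma$ and $\int P\,d\nu=\delta(P(1)-P(0))$ for all $P\in\mathcal P$. The measure $\Delta=\delta[1]-\nu$ has norm at most $1$, and
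$$
\int d\Delta=\delta,\qquad\int u^j\,d\Delta=0\ \ (J\le j\le M),\qquad\Bigl|\int u^j\,d\Delta\Bigr|\le(R^2/2)^j. \tag{7}
$$

*Step 2: factorization into positive measures.* We solve $A*B'-A'*B=\Delta$. Decompose a signed measure $\gamma$ on $[1,R^2]$ as $\gamma_1+[R]*\gamma_2$, where $\gamma_1$ is its restriction to $[1,R]$ and $\gamma_2$ lives on $(1,R]$. Using Jordan decompositions, define positive measures on $[1,R]$ by
$$
A_1=\frac{\gamma_2^+}{w^2},\qquad B_1=\frac{\gamma_1^-+\delta A_1}{w},\qquad A_1'=\frac{\gamma_2^-}{w},\qquad B_1'=\gamma_1^+,
$$
$$
A=[1]+A_1,\qquad B=w[R]+B_1,\qquad A'=w[1]+A_1',\qquad B'=\delta[1]+w^2[R]+B_1'.
$$
Expanding the convolutions gives
$$
A*B'-A'*B=\delta[1]+\gamma+Q(\gamma),\qquad Q(\gamma)=A_1*B_1'-A_1'*B_1 .
$$
Each of $A_1,B_1,A_1',B_1'$ is a $2w^{-3}$-Lipschitz function of $\gamma$ that vanishes at $0$. Hence
$$
\|Q(\gamma)-Q(\tilde\gamma)\|\le8w^{-6}(\|\gamma\|+\|\tilde\gamma\|)\,\|\gamma-\tilde\gamma\|.
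$$
For large $\Gamma$, the map $\gamma\mapsto-\nu-Q(\gamma)$ is thus a $\tfrac12$-contraction of the ball $\|\gamma\|\le12/\Gamma$ into itself. At its fixed point, $A*B'-A'*B=\Delta$. For large $\Gamma$, each of the four corrections also has mass at most $0.001$, so $\|A+B\|\le1.02$ and $\|A'+B'\|\le0.92$.

*Step 3: the ratios.* Moments multiply under $*$, so
$$
r_j-r_j'=\frac{\int u^j\,d\Delta}{\int\phi^j\,d(A+B)\ \int\phi^j\,d(A'+B')}.
$$
At $j=0$, the denominator is at most $1.02\cdot0.92<1/1.05$. For every $j$, it is at least $wR^j\cdot w^2R^j$. All three claims now follow from (7). ∎

#### A.4.4 Second construction

Let $R\ge2$, $\beta=2^{1/12}$ and $0<\tau\le1/(4R)$. A task has parameters $(\phi,s)$ with $\phi\in[1,R]$. It puts mass $\tau\phi$ uniformly on $V$, and
$$
p_X(o_\pm)=(1-\tau\phi)\,\frac{\beta^{\pm s}}{\beta^s+\beta^{-s}} .
$$
The spread is at most $R$ on $V$ and at most $\tfrac43\beta^6<2$ at $o_\pm$.

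Under $\Pi$, the law of $(\phi,s)$ is proportional to $A$ on $\{s=3\}$, to $w(A+B)$ on each of $\{s=1\}$ and $\{s=-1\}$, and to $B$ on $\{s=-3\}$. Under $\Pi'$, use $A',B'$ instead. Bayes' rule gives (5) with $z=\beta^{l_+-l_-}$ and
$$
\eta=\kappa^l,\qquad\kappa=\frac{\beta+\beta^{-1}}{\beta^3+\beta^{-3}}<1,\qquad
r=\frac{\int\phi^j(1-\tau\phi)^l\,dA}{\int\phi^j(1-\tau\phi)^l\,d(A+B)} .
$$
For the empty list, $r-r'=r_0-r_0'\ge1.05\,\delta$.

Since $1-l\tau R\le(1-\tau\phi)^l\le1$, we have $|r-r_j|\le l\tau R$, and likewise for $r'$. For $j\ge J$, Lemma A.3 now gives
$$
\eta\,|r-r'|\le w^{-3}2^{-M}+2\tau R\,\sup_{l\ge0}l\kappa^l .
$$
Choose $\tau$ so that the last term is at most $2^{-M}$. Then (6) gives $\varrho(\pi,\pi')\le C2^{-M}$, which proves the proposition for $R\ge2$. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* For the upper bound, apply Proposition 1 with $t=\log_2(2/\delta)$. Every pair in the definition of $\varepsilon^*$ satisfies
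$$\delta/2\le\varrho(\pi,\pi')\,Je^{C(R-1)J+CRt},$$
so $\log(1/\varepsilon^*)\le C\Psi$.

For the lower bound, first take two point-mass priors with the same feature law and class probabilities $\tfrac12\pm\xi$, where $\xi=\min\{\delta/2,J^{-1/2}\}$. They have $\varrho\le6\xi$. If $\xi=\delta/2$, their laws of one label are at distance $\delta$. If $\xi=J^{-1/2}$, Hoeffding's inequality for the majority label shows that their laws of $J$ labels are at distance at least $1-2e^{-2}>\delta$. Thus, for every $R\ge1$,
$$
\log(1/\varepsilon^*)\ge\max\{\log(1/\delta),\tfrac12\log J\}-C. \tag{8}
$$
This settles $R=1$.

For $R>1$, let $V=\{v_1,\dots,v_J\}$. Under $\Lambda_0$ and $\Lambda_1$, draw $\sigma\in\{0,1\}^J$ uniformly with even and odd parity, respectively, and set $f(\sigma_j\mid v_j)=1-1/(10J)$. Any $J-1$ coordinates of $\sigma$ are uniform, so the two priors agree below order $J$. The labels at $v_{1:J}$ equal $\sigma$ with probability at least $0.9$, so their laws are at distance at least $0.8$. Proposition 2 with $\delta/0.8$ in place of $\delta$ yields
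$$
\log(1/\varepsilon^*)\ge c(R-1)J+cR\log(1/\delta)-C .
$$
Averaging this with (8) completes the proof. ∎

*Proof of Corollary 1.* For $J=1$, $\Psi$ is of order $R\log(1/\delta)$. The lower-bound examples above have binary labels, so part 1 follows by solving the bounds of Theorem 2 for $\delta$.

For the remaining parts, put $\theta=f(1\mid v)$ and $v_1=\dots=v_J=v$. Write $W_1$ for the distance between the two posterior laws of $\theta$.

*Upper bound in part 2.* By Jackson's theorem, a 1-Lipschitz function on $[0,1]$ that vanishes at $0$ is within $C/J$ of a polynomial of degree at most $J$. This polynomial is bounded by $C$, and so are its Chebyshev coefficients. By (4), its coefficient norm is at most $C7^J$.

For $i\le J$, the posterior moment $\mathbb E\theta^i$ is the $\bar\pi_J$-probability that the first $i$ labels equal $1$. Proposition 1 with $t=4J$ therefore gives
$$
W_1\le C/J+C7^J\,\mathrm{TV}(\bar\pi_J,\bar\pi_J')\le C/J+\varepsilon e^{C_1RJ}
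$$
for an absolute constant $C_1\ge1$. Take $J=\lfloor\log(1/\varepsilon)/(2C_1R)\rfloor$, so that the last term is at most $e^{-J}$. If this $J$ is zero, use $W_1\le1$.

*Lower bound in part 2.* Let $\theta=\tfrac12+\tfrac14\cos(\pi i/J)$, where $\pi$ here is the circle constant. Take $i$ uniform on the even residues modulo $2J$ under $\Lambda_0$, and on the odd residues under $\Lambda_1$. Both grids integrate trigonometric polynomials of degree below $J$ exactly, so the two priors agree below order $J$.

Their supports are disjoint. For large $J$, a fixed fraction of the atoms of $\Lambda_1$ have angles in $[\pi/4,3\pi/4]$, and these lie at distance at least $c/J$ from the support of $\Lambda_0$. Hence $W_1(\Lambda_0,\Lambda_1)\ge c/J$ for all $J$.

By Kantorovich–Rubinstein duality, Proposition 2 with $\delta=1/2$ gives priors with $W_1\ge c/J$ and $\varrho\le Ce^{-cRJ}$. The latter is at most $\varepsilon$ for some $J\le C\max\{1,\log(1/\varepsilon)/R\}$.

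*Part 3.* The average of $J$ labels is within $1/(2\sqrt J)$ of $\theta$ in expectation. By (1), $W_1\le J^{-1/2}+J\varepsilon$. Take $J=\lceil\varepsilon^{-2/3}\rceil$. ∎

## B Related work

**Non-separable priors.** Nagler (2023) notes the independence assumption behind the usual formula for the PFN target. Kobialka et al. (2026) show that it fails for common priors, express $\pi-\bar\pi$ as a posterior covariance, and demonstrate the consequences for martingale checks and Bayesian optimization. Their analysis goes from a given prior to its predictives. We study the inverse direction.

**Posteriors from predictives.** When whole rows are predicted, or features are exogenous, posterior recovery rests on de Finetti's theorem (Fong et al., 2023; Ye & Namkoong, 2024; Effiezal Aswadi et al., 2026). Polson & Zantedeschi (2026) discuss the associated moment problem. Theorem 1 covers features that are informative but never predicted.

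Existing methods handle the missing feature model by bootstrapping features (Ng et al., 2026), replacing later updates with a copula rule (Nagler & Rügamer, 2025), or using a predictive central limit theorem (Fortini et al., 2026). Bergna et al. (2026) show that the predictive at one fixed input does not identify epistemic uncertainty. This is consistent with Theorem 1, which uses the predictive across contexts. Bergna et al. (2026) and Braun et al. (2026) change what the network is trained to output, whereas our lower bounds concern the standard single-query target.

**Proof techniques.** Lemma A.1 follows Brook (1964). The cross-multiplication in (3) resembles the cross-relation used in blind channel identification (Xu et al., 1995). Moment matching through polynomial duality is a standard route to lower bounds (Cai & Low, 2011), and polynomials with controlled coefficients play a similar role in population recovery (Moitra & Saks, 2013; Polyanskiy et al., 2017). Step 1 of Lemma A.3 is an estimate for incomplete polynomials in the spirit of Lorentz (1977). The passage from moments to Wasserstein distance, and the use of Chebyshev nodes for its sharpness, follow Kong & Valiant (2017).
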